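# AREA CONTRACTIVE SEMIGROUPS AND PROJECTED DYNAMICAL SYSTEMS WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we obtain equilibria from the contraction of areas, with neither compactness nor contraction of distances. Suppose that a semigroup on a closed convex subset of a Banach space is uniformly Lipschitzian for times in $[0,T]$, and that its time $T$ mapping contracts areas by a factor less than one. We prove that every bounded orbit which is Lipschitzian in time converges strongly to a common fixed point. Consequently, a variational inequality with a Lipschitzian operator on a bounded closed convex subset of a Hilbert space is solvable if the divergence of the operator along two dimensional planes has a positive lower bound. For potential operators we prove that the lower bound zero is enough, although the potential need not be weakly lower semicontinuous. Both existence results fail for three dimensional planes.

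2020 *Mathematics Subject Classification.* 47H10, 47H20, 47J20, 34A60, 49Q05.

*Key words and phrases.* Variational inequalities, projected dynamical systems, fixed point, Bendixson criterion, filling area.

## 1. Introduction

The solutions of a variational inequality are the equilibria of an associated projected dynamical system (PDS for short), see [9]. On a compact convex set an equilibrium always exists. On a bounded closed convex subset of an infinite dimensional Hilbert space this fails even for Lipschitzian operators [16]. The classical existence theorems therefore assume monotonicity [5, 12], or a substitute for compactness such as pseudomonotonicity [3].

The same alternative appears in the study of periodic orbits. Cojocaru [6] obtained fixed points of the time $T$ mapping under monotonicity and asked what happens without it. García-Falset and Muñíz-Pérez [10] replaced monotonicity by the assumption that this mapping is condensing. Here we assume neither.

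Monotonicity means that the flow does not increase lengths. We ask only that it does not increase areas. For a smooth operator $f$ the condition is
$$\langle f'(x)e_1,e_1\rangle+\langle f'(x)e_2,e_2\rangle\ge\delta\quad\text{for all orthonormal }e_1,e_2,\tag{1.1}$$
with $\delta\ge 0$. It allows one expanding direction, which may depend on $x$, and infinitely many isolated equilibria.

For $\delta>0$ this is a Bendixson condition, and it goes back to Hartman and Olech [11]. Smith [19] proved, by means of the closing lemma, that it forces bounded solutions of smooth equations in $\mathbb R^n$ to converge. See [14, 20, 7] for further finite dimensional results and [15] for attractors in Banach spaces. Recently Anikushin [2] avoided the closing lemma. He proved that chain recurrent points are equilibria in every compact invariant set of dimension at most one with trivial first Čech cohomology. In all these results compactness provides limit points, and the task is to identify them. In our setting the existence of a limit point, or of any equilibrium, is the main question.

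We prove the following results.

- In any Banach space, bounded Lipschitzian orbits of an area contractive semigroup (Definition 3.1) converge strongly (Theorem 3.5). No compactness or differentiability is assumed.
- In a Hilbert space, let $f$ be Lipschitzian on bounded sets and satisfy a derivative free form of (1.1) with $\delta>0$. Then bounded trajectories of the PDS on any closed convex set converge strongly (Theorem 4.2).
- In the limit case $\delta=0$, if $f$ is a Lipschitzian potential operator on a bounded closed convex set, then the variational inequality still has a solution (Theorem 5.4). This contains the existence of minimizers for convex functions with Lipschitzian gradient, but it also applies to potentials which are not weakly lower semicontinuous.

Section 6 shows that existence fails if (1.1) is assumed for three vectors instead of two. We do not settle the case $\delta=0$ for nonpotential operators, nor whether a single area contractive mapping of a bounded closed convex set has a fixed point.

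## 2. Preliminaries

Let $H$ be a real Hilbert space and let $D\subseteq H$ be nonempty, closed and convex. We write $P_D$ for the metric projection, $N_D(x)$ for the normal cone and $B_r(x)$ for a closed ball. Given $f:D\to H$, the problem $VI(f,D)$ asks for $x\in D$ such that $\langle f(x),y-x\rangle\ge0$ for all $y\in D$. Its solutions are the equilibria of
$$u'(t)+N_D(u(t))\ni-f(u(t)).\tag{2.1}$$
If $f$ is $L$-Lipschitzian, each $x\in D$ starts a unique strong solution $u(t)=Q^tx$ (see [10, Theorem 4.1]), and $Q^t$ is $e^{Lt}$-Lipschitzian. The normal vector $\nu=-u'-f(u)$ is orthogonal to $u'$, because $s\mapsto\langle\nu(t),u(s)\rangle$ is maximal at $s=t$. Thus, almost everywhere,
$$\langle f(u),u'\rangle=-\|u'\|^2,\qquad \|u'\|^2+\|\nu\|^2=\|f(u)\|^2.\tag{2.2}$$

**Definition 2.1.** Let $\delta\ge0$. A continuous mapping $f:D\to H$ is *$\delta$-area monotone* if
$$\int_{\partial\Delta}\langle f,n\rangle\,ds\ge\delta|\Delta|$$
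for every nondegenerate triangle $\Delta\subseteq D$. Here $n$ is the outer unit normal in the plane of $\Delta$, and $|\Delta|$ is the area.

By the divergence theorem, (1.1) implies this property for $C^1$ mappings, and the converse holds on open sets. Monotone Lipschitzian mappings are $0$-area monotone. If $f$ is $\delta$-area monotone and $\lambda\ge 0$, then $f+\lambda I$ is $(\delta+2\lambda)$-area monotone.

Now let $C$ be a closed convex subset of a real Banach space $X$. We use an elementary part of the language of metric currents [1]. A *curve* is a Lipschitzian mapping $\gamma$ from a compact interval into $C$. Its length is $\ell(\gamma)$, and $[x,y]$ is the oriented segment. For Lipschitzian $\phi,\psi:C\to\mathbb R$ put
$$\int_\gamma\phi\,d\psi=\int\phi(\gamma(t))\,(\psi\circ\gamma)'(t)\,dt.$$
Two formal sums of curves are identified when all these integrals agree. In particular, $-\gamma$ is $\gamma$ run backwards.

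For a Lipschitzian mapping $\sigma:[0,1]^2\to C$ define
$$\operatorname{Area}(\sigma)=\sup\sum_i\int_{G_i}|\det(\phi_i\circ\sigma,\psi_i\circ\sigma)'|,$$
where the supremum is over finitely many disjoint Borel sets $G_i$ and $1$-Lipschitzian functions $\phi_i,\psi_i$. If $\sigma$ is differentiable almost everywhere, the Hahn–Banach theorem shows that this is $\int\|\partial_1\sigma\wedge\partial_2\sigma\|$, where
$$\|x\wedge y\|=\sup\{j(x)k(y)-j(y)k(x):\ j,k\in X^*,\ \|j\|,\|k\|\le1\}.$$
In a Hilbert space it is therefore the usual area. The *filling area* of a sum $\Gamma$ of closed curves is
$$\operatorname{Fill}(\Gamma)=\inf\Big\{\sum_{i=1}^n\operatorname{Area}(\sigma_i):\ \sum_{i=1}^n\partial\sigma_i=\Gamma\Big\}.$$

**Lemma 2.2.**

(a) *$\operatorname{Fill}$ is even and subadditive, and $\operatorname{Fill}(T\Gamma)\le k^2\operatorname{Fill}(\Gamma)$ for every $k$-Lipschitzian mapping $T$.*

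(b) *If $\alpha,\beta:[0,1]\to C$ are closed curves, or curves with the same endpoints, then*
$$\operatorname{Fill}(\alpha-\beta)\le\|\alpha-\beta\|_\infty(\ell(\alpha)+\ell(\beta)).$$
*In particular, $\operatorname{Fill}(\gamma)\le\ell(\gamma)^2$ for every closed curve $\gamma$.*

(c) *If $\phi_i,\psi_i$ are finitely many $1$-Lipschitzian functions and the sets $\{\phi_i\psi_i\ne0\}$ are pairwise disjoint, then $\sum_i|\int_\Gamma\phi_i\,d\psi_i|\le\operatorname{Fill}(\Gamma)$.*

*Proof.* Part (a) follows from the definitions. For (b) use $\sigma(s,t)=(1-t)\alpha(s)+t\beta(s)$. For (c) apply Green's formula to each $\sigma$ in a filling. The Jacobian of $(\phi_i\circ\sigma,\psi_i\circ\sigma)$ vanishes almost everywhere on the zero set of either function. □

In a Hilbert space, (a) applied to metric projections shows that $\operatorname{Fill}(\Gamma)$ does not depend on the closed convex set containing $\Gamma$.

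**Lemma 2.3.** *Let $\alpha,\beta$ be curves from $x$ to $y$ with $\operatorname{Fill}(\alpha-\beta)<r^2$. Then there are points $x=x_0,\dots,x_n=y$ on $\alpha$ such that $\|x_{i+1}-x_i\|<r$ and $d(x_i,\beta)<r$ for all $i$.*

*Proof.* Let $U$ be the set of points reached from $x$ by such chains, and suppose that $y\notin U$. Put $\phi=\min\{r,d(\cdot,\beta)\}$ and $\psi=\min\{r,d(\cdot,U)\}$. At points of $\alpha$ where $\phi<r$ we have $\psi\in\{0,r\}$. Hence $\psi(y)=r$, and $(\psi\circ\alpha)'=0$ almost everywhere on $\{\phi\circ\alpha<r\}$. Since $\phi=0$ on $\beta$,
$$\int_{\alpha-\beta}\phi\,d\psi=r(\psi(y)-\psi(x))=r^2.$$
This contradicts Lemma 2.2(c). □

For bounded $K\subseteq H$ let $h_K(v)=\sup_{x\in K}\langle v,x\rangle$. If nonempty bounded closed convex sets $K_n$ decrease to $K$, then weak compactness gives $K\ne\emptyset$ and
$$h_{K_n}\downarrow h_K\quad\text{uniformly on compact sets.}\tag{2.3}$$
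We shall also use two classical results.

**Theorem 2.4** (Douglas [8])**.** *Every rectifiable Jordan curve in $\mathbb R^n$ is spanned by a continuous mapping $h$ of the closed unit disc which maps the circle homeomorphically onto the curve, is harmonic in the interior, and satisfies $\|\partial_1h\|=\|\partial_2h\|$ and $\partial_1h\perp\partial_2h$ there.*

**Theorem 2.5** (Lindenstrauss [17])**.** *Every nonempty bounded closed convex set $K\subseteq H$ has a strongly exposed point. That is, there are $p\in K$ and $v\in H$ such that $x_n\to p$ whenever $x_n\in K$ and $\langle v,x_n\rangle\to h_K(v)$.*

## 3. Fixed point theory for area contractive semigroups

Let $C$ be a closed convex subset of a Banach space $X$. A semigroup on $C$ is a family of mappings $S(t):C\to C$, $t\ge0$, with $S(0)=I$, $S(t+s)=S(t)S(s)$ and continuous orbits.

**Definition 3.1.** The semigroup is *area contractive* if there are $T>0$, $L\ge1$ and $q\in(0,1)$ such that

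(1) $S(t)$ is $L$-Lipschitzian for $0\le t\le T$,

(2) $\operatorname{Fill}(S(T)\gamma)\le q\operatorname{Fill}(\gamma)$ for every closed curve $\gamma$ in $C$.

Condition (2) holds whenever $\operatorname{Area}(S(T)\circ\sigma)\le q\operatorname{Area}(\sigma)$ for all $\sigma$. No relation between $L$ and $q$ is required.

Throughout this section $u(t)=S(t)x$ is a bounded orbit of an area contractive semigroup, and $u$ is Lipschitzian on $[0,\infty)$. Rescaling time and the norm, we assume that $T=1$, that $u$ is $1$-Lipschitzian and that its range has diameter at most $1$. The letter $c$ denotes constants depending only on $L$ and $q$. For $s\le t$ put
$$d(s,t)=\|u(t)-u(s)\|,\qquad m(t)=\max_{0\le h\le1}d(t,t+h),$$
$$\Gamma(s,t)=u|_{[s,t]}+[u(t),u(s)],\qquad a(s,t)=\operatorname{Fill}(\Gamma(s,t)).$$
For $0<\mu<1/2$ let $N(\mu)$ be the least integer $N$ with $q^N\le\mu^2$ and $2^{-N}\le\mu/4$. It is of order $\log(1/\mu)$. We call a time $t$ *$\mu$-slow* if $t\ge N(\mu)$ and $m\le\mu$ on $[t-N(\mu),t]$. A *$\mu$-return* is a pair of $\mu$-slow times $s\le t$ with $d(s,t)\le\mu$.

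**Lemma 3.2.** *We have $a(s,t)\le c$ for all $s\le t$, and $a(s,t)\le c\mu^2$ for every $\mu$-return.*

*Proof.* The curves $S(1)\Gamma(s,t)$ and $\Gamma(s+1,t+1)$ differ by a closed curve of length at most $2Ld(s,t)$. Hence
$$a(s+1,t+1)\le q\,a(s,t)+4L^2d(s,t)^2.\tag{3.1}$$
On the other hand, $\Gamma(s,t)+\Gamma(t,t+1)-\Gamma(s,s+1)-\Gamma(s+1,t+1)$ is the quadrilateral with vertices $u(s),u(s+1),u(t+1),u(t)$. Its length is at most $2Ld(s,t)+m(s)+m(t)$. Together with (3.1) this gives
$$(1-q)a(s,t)\le a(s,s+1)+a(t,t+1)+c\big(d(s,t)^2+m(s)^2+m(t)^2\big).$$
We always have $a(t,t+1)\le4$. If $t$ is $\mu$-slow, then $N(\mu)$ applications of (3.1) give
$$a(t,t+1)\le4q^{N(\mu)}+\frac{4L^2\mu^2}{1-q}\le c\mu^2.$$
Both assertions follow. □

Next we bound from below the area created by motion. Given $j\in X^*$ with $\|j\|=1$ and $0<\tau\le1$, define
$$g(x)=j(S(\tau)x-x),\qquad\psi(x)=\frac1\tau\int_0^\tau j(S(h)x)\,dh.$$
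Averaging along orbits is the device behind the Whitney–Bebutov sections, which are also used in [2]. The function $g$ is $2L$-Lipschitzian, $\psi$ is $L$-Lipschitzian, and $(\psi\circ u)'=g(u)/\tau$.

Take finitely many such triples $(g_i,\psi_i,\tau_i)$. Let $\phi_i$ be $2L$-Lipschitzian functions lying between $0$ and $g_i$, such that the sets $\{\phi_i\ne0\}$ are disjoint. On $[u(t),u(s)]$ we have $|\phi_i|\le m(s)+2Ld(s,t)$. Since $\phi_ig_i\ge\phi_i^2$, Lemma 2.2(c) yields
$$\sum_i\frac1{\tau_i}\int_s^t\phi_i(u(r))^2\,dr\le 2L^2a(s,t)+Ld(s,t)\big(m(s)+2Ld(s,t)\big)=:E(s,t).\tag{3.2}$$
By Lemma 3.2, $E(s,t)\le c$ always, and $E(s,t)\le c\mu^2$ for $\mu$-returns.

An interval $[r,r+h]$ with $0<h\le1$ is a *$\nu$-burst* if $d(r,r+h)=\nu$ and $d(r,\cdot)\le\nu$ on it. Its *origin* is $u(r)$. If $m(r)\ge\nu$, then a $\nu$-burst starts at time $r$.

**Lemma 3.3.**

(a) *Let $0<\nu<1/2$. If $[s,t]$ contains $n$ $\nu$-bursts whose origins are at mutual distances at least $6\nu$, then $n\nu^2\le4N(\nu)^2E(s,t)$.*

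(b) *$m(t)\to0$ as $t\to\infty$.*

*Proof.* (a) Put $N=N(\nu)$ and consider one burst $[r,r+h]$. Choose a norm one functional $j$ with $j(u(r+h)-u(r))=\nu$. We compare the mean values of $j\circ u$ on
$$[r,r+2^{-k}h]\quad\text{and}\quad[r+h-2^{-k}h,r+h],\qquad0\le k\le N.$$
For $k=0$ the two intervals coincide. For $k=N$ the two means differ by at least $\nu/2$. So one of the $2N$ halvings changes the mean by at least $\nu/(4N)$.

The means on the two halves $I$ and $I+\tau$ of the halved interval then differ by at least $\nu/(2N)$. For the function $g$ associated with $j$ and $\tau$, the Cauchy–Schwarz inequality gives
$$\frac1\tau\int_Ig(u)^2\ge\frac{\nu^2}{4N^2}.$$
Put $\zeta(x)=(3\nu-\|x-u(r)\|)_+$ and $\phi=\max\{-\zeta,\min\{g,\zeta\}\}$. On $I$ we have $|g(u)|\le2\nu\le\zeta(u)$, so $\phi(u)=g(u)$ there. The sets $\{\phi\neq0\}$ of different bursts are disjoint, and (3.2) applies.

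(b) Suppose that $m(r_k)\ge\nu>0$ with $r_k\to\infty$. If $(u(r_k))$ has no convergent subsequence, it has a $6\nu'$-separated subsequence for some $\nu'<\min\{\nu,1/2\}$. This contradicts (a).

So we may assume $u(r_k)\to p$. Then $\max_{0\le h\le1}\|S(h)p-p\|\ge\nu$, and hence $g(p)\ne0$ for suitable $j$ and $\tau$. Taking $\phi=g$ in (3.2) gives $\int_0^\infty g(u)^2<\infty$. Since $g\circ u$ is Lipschitzian, it tends to $0$. This contradicts $g(p)\ne0$. □

A curve may go far away and come back along itself while enclosing no area. The next lemma excludes this for orbits.

**Lemma 3.4.** *There is $\mu_0>0$ such that, if $\mu\le\mu_0$, $(s,t)$ is a $\mu$-return and $s\le r\le t$, then $d(r,t)\le4\sqrt\mu$.*

*Proof.* Put $\varrho(x)=\|x-u(r)\|$ and $R=\varrho(u(t))$. We first prove the following claim.

*If $R>\sqrt\mu$, there is a $\mu/2$-return $(s',t')$ with $s\le s'\le r\le t'\le t$ and $\varrho(u(t'))\ge R-\sqrt\mu$.*

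Let $\nu=\mu/2$, $N=N(\nu)$ and $w=\mu^{3/4}$. By Lemma 3.3(a), the origins of the $\nu$-bursts in $[s,t]$ are covered by $cN^2$ balls of radius $6\nu$. So, for small $\mu$, there is an interval
$$J=[b-2w,b+2w]\subset(R-\sqrt\mu,R-\mu)$$
which contains no value of $\varrho$ at such an origin. We may also assume $(N+2)\nu\le w$. Notice that $\varrho\ge R-\mu$ on $[u(t),u(s)]$.

We show that every $t'\in[s,t]$ with $|\varrho(u(t'))-b|\le w+\nu$ is $\nu$-slow. Let $r'$ be the largest time in $[s,t']$ such that $r'=s$ or $m(r')\ge\nu$. It suffices to prove $t'-r'>N$.

Otherwise $d(r',t')\le N\nu$, and hence
$$|\varrho(u(r'))-b|\le2w-\nu.$$
In particular $r'\ne s$, so a $\nu$-burst starts at $r'$. During this burst $\varrho(u)$ stays in $J$, so the burst ends before $t$. This contradicts the choice of $J$.

Now let $\psi$ be the truncation of $\varrho$ to $[b-w,b+w]$, and let $\phi=\min\{\nu,d(\cdot,u([s,r]))\}$. Then $\phi=0$ on $u([s,r])$, and $\psi$ is constant on $[u(t),u(s)]$. If $\phi(u(t'))=\nu$ for every $t'\in[r,t]$ with $|\varrho(u(t'))-b|\le w$, then
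$$\mu^{7/4}=2w\nu=\int_{\Gamma(s,t)}\phi\,d\psi\le a(s,t)\le c\mu^2.$$
This is false for small $\mu$. Hence there are such a $t'$ and some $s'\in[s,r]$ with $d(s',t')<\nu$. Both times are $\nu$-slow, and the claim follows.

Apply the claim successively with $\mu_k=2^{-k}\mu$. The process stops, because a $\mu_k$-slow time is at least $N(\mu_k)\to\infty$, while all our times are at most $t$. Therefore $R\le\sum_{k\ge0}\sqrt{\mu_k}<4\sqrt\mu$. □

**Theorem 3.5.** *Let $(S(t))$ be an area contractive semigroup on a closed convex subset of a Banach space. Every bounded orbit which is Lipschitzian on $[0,\infty)$ converges strongly to a common fixed point of the semigroup.*

*Proof.* Suppose that $u$ does not converge. Then there is $\varepsilon>0$ such that every $t$ has some $t'>t$ with $d(t,t')>\varepsilon$. Fix $\mu\le\mu_0$ with $8\sqrt\mu<\varepsilon$. By Lemma 3.3(b), all times beyond some $t_0$ are $\mu$-slow. Choose $t_0<t_1<\cdots$ with $d(t_{k-1},t_k)>\varepsilon$, and put $U_k=u([t_{k-1},t_k])$.

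If $l\ge k+2$, then $d(U_k,U_l)>\mu$. Otherwise some $\mu$-return would enclose $t_k$ and $t_{k+1}$, and Lemma 3.4 would give $d(t_k,t_{k+1})\le8\sqrt\mu$.

Put $\eta=\mu/2$ and $\phi_k=(\eta-d(\cdot,U_k))_+$. The sets $\{\phi_k\phi_{k+1}\ne0\}$ are pairwise disjoint. For $2\le k\le n-1$, the integral of $\phi_k\,d\phi_{k+1}$ along $u|_{[t_0,t_n]}$ equals $\eta^2$. Indeed, on $[t_{k-1},t_k]$ we have $\phi_k(u)=\eta$ while $\phi_{k+1}(u)$ goes from $0$ to $\eta$, and the other intervals contribute nothing.

The segment $[u(t_n),u(t_0)]$ contributes at most $\eta$ in absolute value to the sum of these integrals. By Lemmas 2.2(c) and 3.2,
$$(n-2)\eta^2\le c+\eta\quad\text{for all }n,$$
which is impossible. So $u$ converges, and its limit is fixed by each of the continuous mappings $S(t)$. □

**Remark 3.6.** Absence of recurrence does not imply convergence, even in the plane, since an orbit may spiral onto a segment of equilibria (see [2, Section 1]). In the smooth compact theory this is excluded with center manifolds. Here Lemma 3.4 takes their place.

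## 4. Convergence and periodic orbits

We return to the Hilbert space $H$.

**Proposition 4.1.** *Let $D$ be bounded and let $f:D\to H$ be $L$-Lipschitzian and $\delta$-area monotone. Then*
$$\operatorname{Fill}(Q^t\gamma)\le e^{-\delta t}\operatorname{Fill}(\gamma)$$
*for every closed curve $\gamma$ in $D$ and every $t\ge0$.*

*Proof.* We first show that, for small $h>0$,
$$\operatorname{Fill}((I-hf)\gamma)\le(1-\delta h+L^2h^2)\operatorname{Fill}(\gamma).\tag{4.1}$$
By Lemma 2.2(b) we may assume that $\gamma$ is a polygon. Let $P$ be its convex hull. If $\dim P\le1$, both sides vanish.

Otherwise, shrink $P$ and $\gamma$ slightly towards a relative interior point, obtaining $P_\epsilon$ and $\gamma_\epsilon$. Mollify $f$ in the affine hull of $P$. Near $P_\epsilon$ the resulting mapping $f_\epsilon$ is smooth, $L$-Lipschitzian and $\delta$-area monotone. Hence it satisfies (1.1) for directions parallel to $P$. With $e_i'=e_i-hf_\epsilon'(x)e_i$ we get
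$$\|e_1'\wedge e_2'\|\le\tfrac12(\|e_1'\|^2+\|e_2'\|^2)\le1-\delta h+L^2h^2.$$
Apply this to fillings of $\gamma_\epsilon$ in $P_\epsilon$ and let $\epsilon\to0$. This proves (4.1).

By Lemma 2.2(a), the mapping $F_h=P_D(I-hf)$ satisfies the same inequality. It remains to recall that $F_{t/n}^n\to Q^t$ uniformly, which is the convergence of the catching-up scheme (compare [18]).

Let $v$ interpolate linearly the points $x_k=F_h^kx$ at the times $kh$, and let $u(s)=Q^sx$. On the $k$-th step $-v'-f(x_k)\in N_D(x_{k+1})$ and $\|v'\|\le\sup\|f\|$. The monotonicity of $N_D$ gives
$$\frac d{ds}\|v-u\|^2\le2L\|v-u\|^2+O(h),$$
and Gronwall's inequality yields the convergence. The mappings $F_{t/n}^n$ are $e^{Lt}$-Lipschitzian, so Lemma 2.2(b) allows us to pass to the limit. □

**Theorem 4.2.** *Let $D\subseteq H$ be nonempty, closed and convex. Suppose that $f:D\to H$ is Lipschitzian on bounded sets and $\delta$-area monotone with $\delta>0$. Then every bounded solution of (2.1) on $[0,\infty)$ converges strongly to a solution of $VI(f,D)$. In particular, all periodic solutions are constant, and $VI(f,D)$ is solvable if $D$ is bounded.*

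*Proof.* Choose $R>\sup\|u\|$. The sets $D$ and $D\cap B_R(0)$ have the same normal cones at points of norm less than $R$, so we may assume that $D$ is bounded. The semigroup $(Q^t)$ is area contractive by Proposition 4.1, and its orbits are Lipschitzian by (2.2). Now apply Theorem 3.5. □

**Remark 4.3.** In finite dimensions convergence theorems of this kind are known [19, 14, 7], and existence on bounded sets follows from [12]. What Theorem 4.2 adds is existence and strong convergence without compactness. In contrast with [10, Theorem 5.2], $Q^T$ need not be condensing (Example 6.1).

## 5. Existence in the limit case

For $\delta=0$ trajectories need not converge, as plane rotations show, so a different argument is required.

Throughout this section, until Corollary 5.5, $D\subseteq B_R(0)$ is nonempty, closed and convex. The mapping $f:D\to H$ is $L$-Lipschitzian, $0$-area monotone and *potential*. The last word means that there is $\varphi:D\to\mathbb R$ with
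$$\varphi(y)-\varphi(x)=\int_0^1\langle f(x+s(y-x)),y-x\rangle\,ds\qquad(x,y\in D).$$
Thus $\varphi$ is $M$-Lipschitzian for some $M>0$. In finite dimensions such functions are called $2$-plurisubharmonic [13].

Their sublevel sets need not be convex or weakly closed. We shall prove that the connected components of these sets nevertheless have the intersection property of bounded closed convex sets.

For a closed convex set $K\subseteq D$ and $x,y\in K$ put
$$c_K(x,y)=\inf\{\max_\beta\varphi:\ \beta\text{ is a curve in }K\text{ from }x\text{ to }y\}.$$

**Lemma 5.1.**

(a) *For each $\eta>0$ there is an integer $n(\eta)$, independent of $K,x,y$, such that $x$ and $y$ are joined in $K$ by a polygon with at most $n(\eta)$ vertices on which $\varphi\le c_K(x,y)+\eta$.*

(b) *If closed convex sets $K_n\subseteq D$ decrease to $K$ and $x,y\in K$, then $c_{K_n}(x,y)\to c_K(x,y)$.*

*Proof.* (a) Fix $\lambda,r>0$ with $\lambda R^2\le\eta/2$ and $2Mr\le\eta/4$. Let $Q^t$ be the PDS of $f_\lambda=f+\lambda I$ on $K$. By (2.2), $\varphi+\frac\lambda2\|\cdot\|^2$ does not increase along its trajectories. So $\varphi$ increases along them by at most $\eta/4$.

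For a curve $\beta$ from $x$ to $y$ and an integer $k\ge0$, define $\beta^k$ as follows. It runs along the trajectory of $x$ up to time $k$, then along $Q^k\beta$, and then backwards along the trajectory of $y$. Thus $\beta^k$ joins $x$ to $y$, and $\max_{\beta^k}\varphi\le\max_\beta\varphi+\eta/4$. With $\alpha=[x,y]$ we have
$$\alpha^{k+1}-\alpha^k=Q^k(\alpha^1-\alpha^0),\qquad\alpha^l-\beta^l=Q^l(\alpha-\beta).$$
For each $k$, the length of $\alpha^k$ is bounded independently of $K,x,y$. By Proposition 4.1, $Q^k$ multiplies filling areas by at most $e^{-2\lambda k}$. Summing a geometric series, we find $k$, independent of $K,x,y$, such that $\operatorname{Fill}(\alpha^k-\alpha^l)<r^2/4$ for all $l\ge k$. Hence, for each $\beta$,
$$\operatorname{Fill}(\alpha^k-\beta^l)<r^2/2\quad\text{for all large }l.\tag{5.1}$$

Choose $\beta$ with $\max_\beta\varphi\le c_K(x,y)+\eta/2$, and take a chain on $\alpha^k$ as in Lemma 2.3 with the least number of points. The polygon through these points lies in $K$ and within $2r$ of $\beta^l$. So $\varphi\le c_K(x,y)+\eta$ on it. By minimality, nonconsecutive points of the chain are at least $r$ apart. Their number is therefore at most $2\ell(\alpha^k)/r+3$.

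(b) Let $u$ and $u_n$ be the trajectories of $f_\lambda$ on $K$ and $K_n$ from the same point of $K$. Put $\nu=-u'-f_\lambda(u)\in N_K(u)$, which is bounded by (2.2). Since $u(t)\in K_n$,
$$\frac12\frac d{dt}\|u_n-u\|^2\le(L+\lambda)\|u_n-u\|^2+h_{K_n}(\nu)-h_K(\nu).$$
By (2.3), dominated convergence and Gronwall's inequality, $u_n\to u$ uniformly on bounded intervals.

Let $\alpha_n^k$ and $\beta_n^l$ be the curves of part (a) constructed in $K_n$. The flows are equi-Lipschitzian, so $\alpha_n^k\to\alpha^k$ uniformly, with bounded lengths. By Lemma 2.2(b), $\operatorname{Fill}(\alpha^k-\alpha_n^k)<r^2/2$ for large $n$.

For such $n$, (5.1) gives $\operatorname{Fill}(\alpha^k-\beta_n^l)<r^2$ for each curve $\beta$ in $K_n$ from $x$ to $y$ and large $l$. Lemma 2.3 again provides a polygon with vertices on $\alpha^k\subseteq K$. Thus $c_K(x,y)\le c_{K_n}(x,y)+\eta$. The inequality $c_{K_n}\le c_K$ is obvious. □

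**Lemma 5.2.** *Let $\gamma$ be a closed polygon in $D$ and let $\eta>0$. Then $\gamma$ extends to a continuous mapping of the disc into $\operatorname{conv}(\gamma)\cap\{\varphi\le\max_\gamma\varphi+\eta\}$.*

*Proof.* Shrink $P=\operatorname{conv}(\gamma)$ and $\gamma$, and mollify $\varphi$, as in Proposition 4.1. On $P_\epsilon\times\mathbb R^2$ put
$$\Phi(x,z)=\varphi_\epsilon(x)+\tfrac L2\|z\|^2.$$
The eigenvalues of the Hessian of $\varphi_\epsilon$ are at least $-L$, and any two of them have nonnegative sum. So the Hessian of $\Phi$ has nonnegative trace on every two dimensional plane.

Apply Theorem 2.4 to the Jordan curve $\theta\mapsto(\gamma_\epsilon(\theta),\epsilon e^{i\theta})$. The harmonic mapping $h$ takes values in $P_\epsilon\times\mathbb R^2$, and
$$\Delta(\Phi\circ h)=\Phi''(h)(\partial_1h,\partial_1h)+\Phi''(h)(\partial_2h,\partial_2h)\ge0.$$
By the maximum principle, for small $\epsilon$ the first component of $h$ contracts $\gamma_\epsilon$ to a point inside the required set. The linear homotopy from $\gamma$ to $\gamma_\epsilon$ also lies in that set. □

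Fix a level $b_*\in\mathbb R$. A *cell* is a connected component $E$ of a set $K\cap\{\varphi<b\}$, where $K\subseteq D$ is closed and convex and $b>b_*$. We call $b$ the level of the cell. Cells are polygonally connected. Moreover,
$$\text{a connected subset of }\overline{\operatorname{conv}}(E)\cap\{\varphi<b\}\text{ which meets }E\text{ lies in }E.\tag{5.2}$$

An *end* is a decreasing sequence $\mathcal E=(E_n)$ of cells with $\lim_n\sup_{E_n}\varphi\le b_*$. Put $K(\mathcal E)=\bigcap_n\overline{\operatorname{conv}}(E_n)$. An end $\mathcal E'$ *refines* $\mathcal E$ if each $E_n$ contains some $E_m'$.

A continuous path $\gamma:[0,\infty)\to D$ with $\limsup_{t\to\infty}\varphi(\gamma(t))\le b_*$ *generates* an end. Its $m$-th cell is the component containing $\gamma([m,\infty))$ of
$$\overline{\operatorname{conv}}\,\gamma([m,\infty))\cap\Big\{\varphi<\max\{b_*,\sup_{t\ge m}\varphi(\gamma(t))\}+1/m\Big\}.$$
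If $\gamma$ lies eventually in each $E_n$, then this end refines $\mathcal E$, by (5.2).

The following lemma replaces the midpoint argument which is available for convex sets.

**Lemma 5.3.** *Let $\mathcal E=(E_n)$ be an end, $K=K(\mathcal E)$ and $w=\lim_n\sup_{E_n}d(\cdot,K)$. If $w>0$, then $\mathcal E$ has a refinement $(E_n')$ with $\lim_n\sup_{E'_n}d(\cdot,K)<w$.*

*Proof.* Put $K_i=\overline{\operatorname{conv}}(E_i)$ and choose $z_i\in E_i$. Choose numbers $b_i$ decreasing to $b_*$ with $b_i>\sup_{E_i}\varphi$.

*Step 1. Connections inside polytopes.* By Lemma 5.1(a), for $m>i$ there is a polygon $\beta_{im}$ in $K_i$ from $z_i$ to $z_m$ on which $\varphi\le b_i$. Its number of vertices can be taken to depend only on $i$, repetitions being allowed.

Restrict $m$ to a diagonal subsequence along which, for every $i$, each vertex of $\beta_{im}$ converges weakly. Let $V_i$ be the convex hull of the limits. It is compact, and $z_i\in V_i\subseteq K_i$.

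Fix $i<j$. Comparing support functions, we see that the sets
$$\overline{\operatorname{conv}}\bigcup_{m\ge n}(\beta_{im}\cup\beta_{jm})$$
decrease to $\operatorname{conv}(V_i\cup V_j)$ as $n\to\infty$. Each of them contains a curve $\beta_{im}-\beta_{jm}$ from $z_i$ to $z_j$ on which $\varphi\le b_i$. By Lemma 5.1, there is a polygon $\gamma_{ij}$ from $z_i$ to $z_j$ such that
$$\gamma_{ij}\subseteq\operatorname{conv}(V_i\cup V_j),\qquad\varphi\le b_i+1/i\ \text{ on }\gamma_{ij}.$$

*Step 2. Separation of the points far from $K$.* The mapping $\xi=I-P_K$ is nonexpansive, and it is the gradient of the convex function $\frac12d(\cdot,K)^2$. Consider the compact, possibly empty, sets
$$\Xi_i=\{\xi(x):\ x\in V_i,\ \|\xi(x)\|\ge w/2\}.$$
If $\zeta=\xi(x)\in\Xi_j$, then $h_K(\zeta)=\langle\zeta,P_Kx\rangle$. Hence
$$h_{K_j}(\zeta)-h_K(\zeta)\ge\|\zeta\|^2\ge w^2/4.$$
For fixed $i$ and large $j$, (2.3) gives $h_{K_j}-h_K\le w^2/8$ on $\Xi_i$. This difference is $2R$-Lipschitzian. Passing to a subsequence of the indices, we may thus assume that
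$$d(\Xi_i,\Xi_j)\ge3\sigma:=\frac{w^2}{16R}\qquad(i\ne j).$$

Choose $\kappa>0$ with $2\sqrt{w\kappa}\le\sigma$ and $\kappa+2\sqrt{w\kappa}\le w/2$. Discarding finitely many indices, we have $\|\xi\|\le w+\kappa$ on every $K_i$. The closed sets
$$F_i=\{x:\ \|\xi(x)\|\ge w-\kappa,\ d(\xi(x),\Xi_i)\le\sigma\}$$
are at mutual distances at least $\sigma$. We claim that, for every finite set $I$ of indices,
$$x\in\operatorname{conv}\bigcup_{i\in I}V_i\ \text{ and }\ \|\xi(x)\|\ge w-\kappa\quad\Longrightarrow\quad x\in\bigcup_{i\in I}F_i.\tag{5.3}$$

Write $x$ as a convex combination $\sum\lambda_ix_i$ with $x_i\in V_i$. The standard inequality for convex functions with nonexpansive gradient gives
$$\|\xi(x_i)\|^2\ge\|\xi(x)\|^2+2\langle\xi(x),x_i-x\rangle+\|\xi(x_i)-\xi(x)\|^2.$$
Averaging, we obtain
$$\sum\lambda_i\|\xi(x_i)-\xi(x)\|^2\le(w+\kappa)^2-(w-\kappa)^2=4w\kappa.$$
So $\|\xi(x_i)-\xi(x)\|\le2\sqrt{w\kappa}$ for some $i$. For this index $\xi(x_i)\in\Xi_i$ and $x\in F_i$. This proves (5.3).

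*Step 3. A path closer to $K$.* Renumber the remaining indices as $1,2,\dots$. Triangulate the strip $\Sigma=[0,\infty)\times[0,1]$ by the triangles $(i,i+1,i+2)$, with the odd vertices on the lower side and the even ones on the upper side.

Define a continuous mapping $\Psi:\Sigma\to D$ by the polygons $\gamma_{ij}$ on the edges, and by Lemma 5.2, with tolerances tending to zero, on the triangles. The triangle $(i,i+1,i+2)$ is mapped into $\operatorname{conv}(V_i\cup V_{i+1}\cup V_{i+2})$, and the upper limit of $\varphi\circ\Psi$ at infinity is at most $b_*$. For each $n$, (5.2) shows that $\Psi([t,\infty)\times[0,1])\subseteq E_n$ when $t$ is large.

Let $A_0$ be the union of the lower side and the sets $\Psi^{-1}(F_i)$ with $i$ odd. Let $A_1$ be the union of the upper side and the sets $\Psi^{-1}(F_i)$ with $i$ even. Both sets are closed. By (5.3), the lower side meets no $\Psi^{-1}(F_i)$ with $i$ even, and the upper side meets none with $i$ odd. Hence $A_0\cap A_1=\emptyset$. By (5.3) again, $\|\xi\circ\Psi\|<w-\kappa$ outside $A_0\cup A_1$.

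Take a smooth function on $\Sigma$ equal to $0$ on $A_0$ and to $1$ on $A_1$. Choose a value in $(0,1)$ which is regular for this function and for its restriction to $\{0\}\times[0,1]$. The level set is a one dimensional manifold, closed in $\Sigma$, with an odd number of boundary points. So one of its components is a half-line tending to infinity.

The image of this half-line under $\Psi$ lies eventually in each $E_n$ and stays within $w-\kappa$ of $K$. Since $d(\cdot,K)$ is convex, the end which it generates is the required refinement. □

**Theorem 5.4.** *Let $D\subseteq H$ be nonempty, bounded, closed and convex. Let $f:D\to H$ be Lipschitzian and $0$-area monotone, with potential $\varphi$.*

(i) *Let $c_1>c_2>\cdots$, and let $U_1\supseteq U_2\supseteq\cdots$ be nonempty sets such that $U_n$ is a connected component of $\{x\in D:\varphi(x)<c_n\}$. Then $\bigcap_nU_n\ne\emptyset$.*

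(ii) *Every connected component of a nonempty set $\{x\in D:\varphi(x)<b\}$ contains a solution of $VI(f,D)$. In particular, $VI(f,D)$ is solvable.*

*Proof.* (i) Put $b_*=\lim c_n$. Joining a point of $U_n$ to a point of $U_{n+1}$ inside $U_n$, we obtain a path which lies eventually in each $U_n$. It generates an end which refines $(U_n)$ and lies in a separable closed subspace $H_0$.

Every sequence $\mathcal E^1,\mathcal E^2,\dots$ of successive refinements has a common refinement. Indeed, choose a cell of $\mathcal E^k$ contained in the previously chosen cell and in the $k$-th cells of $\mathcal E^1,\dots,\mathcal E^k$.

Let $\Theta$ be a bounded function on ends which does not increase under refinement. Then every end has a refinement on whose own refinements $\Theta$ is constant. To see this, choose the $k$-th refinement within $1/k$ of the current infimum of $\Theta$, and take a common refinement. This is the Brezis–Browder principle [4].

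Apply it first to $\Theta(\mathcal E)=\sum_k2^{-k}h_{K(\mathcal E)}(v_k)$, where $(v_k)$ is dense in the unit ball of $H_0$. We get an end all of whose refinements have the same set $K=K(\mathcal E)$. Apply it next to $\Theta(\mathcal E)=\lim_n\sup_{E_n}d(\cdot,K)$. By Lemma 5.3, the resulting end $(E_n)$ satisfies
$$\sup_{E_n}d(\cdot,K)\to0.$$

Let $p$ and $v$ be given by Theorem 2.5. Since $h_{E_n}(v)\ge h_K(v)$, there are $x_n\in E_n$ with $\langle v,x_n\rangle\ge h_K(v)-1/n$. Then $\|x_n-P_Kx_n\|\to0$ and $\langle v,P_Kx_n\rangle\to h_K(v)$. Hence $x_n\to p$.

So $p\in\overline{U_{n+1}}$ for every $n$. This closure is connected and $\varphi\le c_{n+1}<c_n$ on it. Thus it is contained in $U_n$.

(ii) Let $U_1$ be the given component and $c_1=b$. Given $U_n$ and $c_n$, put $i_n=\inf_{U_n}\varphi$ and choose
$$i_n<c_{n+1}<\min\{c_n,i_n+1/n\}.$$
Let $U_{n+1}\subseteq U_n$ be a component of $\{\varphi<c_{n+1}\}$. By (i) there is $p\in\bigcap U_n$, and $\varphi(p)<i_n+1/n$ for all $n$.

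If $\langle f(p),y-p\rangle<0$ for some $y\in D$, then $\varphi$ decreases strictly along an initial part $[p,y']$ of $[p,y]$. This segment lies in every $U_n$. So $\varphi(y')\ge i_n>\varphi(p)-1/n$ for all $n$, which is a contradiction. □

Theorems 4.2 and 5.4 give an existence result under a Leray–Schauder condition.

**Corollary 5.5.** *Let $D\subseteq H$ be closed and convex. Let $f:D\to H$ be Lipschitzian on bounded sets and $\delta$-area monotone, where either $\delta>0$, or $\delta=0$ and $f$ is potential. Suppose that there are $z\in D$ and $r>0$ such that*
$$0\notin f(x)+\lambda(x-z)+N_D(x)\quad\text{whenever }\lambda>0,\ x\in D,\ \|x-z\|=r.$$
*Then $VI(f,D)$ has a solution in $B_r(z)$.*

*Proof.* Let $x$ solve $VI(f,D\cap B_r(z))$. Since $D$ meets the interior of the ball,
$$N_{D\cap B_r(z)}(x)=N_D(x)+N_{B_r(z)}(x).$$
The hypothesis forces the second component of $-f(x)$ to be zero. □

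**Remark 5.6.** The boundary hypothesis holds if $\langle f(x),x-z\rangle\ge0$ for all $x\in D$ with $\|x-z\|=r$, which is the condition used in [10, Theorem 4.5]. Also, let $T$ be a Lipschitzian self-mapping of a nonempty bounded closed convex set. If $f=I-T$ satisfies either alternative of Corollary 5.5, then $T$ has a fixed point: take $y=Tx$ in the variational inequality.

## 6. Examples

For a smooth function $g$, let $\tau_k(g)$ be the infimum of the traces of its Hessian over $k$ dimensional subspaces. This quantity is superadditive.

Fix a smooth convex function $\chi$ with $\chi(t)=t_+$ for $|t|\ge1$, and put $\mathcal M(a,b)=b+\chi(a-b)$. With $\theta=\chi'(g_1-g_2)\in[0,1]$ we have
$$\nabla\mathcal M(g_1,g_2)=\theta\nabla g_1+(1-\theta)\nabla g_2,\qquad\tau_k(\mathcal M(g_1,g_2))\ge\min_i\tau_k(g_i).$$

**Example 6.1.** Let $(e_n)$ be an orthonormal sequence. Let $V$ be smooth and nondecreasing on $(0,\infty)$, equal to $\log r$ plus a constant for $r\le1/4$, and zero for $r\ge1/2$.

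The Hessian of $\log\|x\|$ has the simple eigenvalue $-\|x\|^{-2}$, and equals $\|x\|^{-2}I$ on $x^\perp$. So $\tau_2(\kappa V(\|\cdot\|))\ge-1$ away from the origin, for small $\kappa>0$. Define
$$\varphi(x)=\tfrac12\|x\|^2+\sum_n\mathcal M(\kappa V(\|x-e_n\|),-2).$$
The summands are constant near their centers and have disjoint supports. Thus $f=\nabla\varphi$ is Lipschitzian and $1$-area monotone.

Since $\varphi(e_n)=-3/2<\varphi(0)$, the function $\varphi$ is not weakly lower semicontinuous. By rotational symmetry about $\mathbb Re_n$, it attains its minimum over $B_{1/2}(e_n)$. This happens at an interior point, since $\varphi>0$ on the boundary.

So the PDS on $B_2(0)$ has a bounded separated sequence of equilibria, and no $Q^T$ is condensing. Nor is $f$ monotone, since $\varphi$ is not convex. Nevertheless all trajectories converge strongly, by Theorem 4.2.

**Example 6.2.** *There is a smooth function $\varphi$ on a separable Hilbert space, with Lipschitzian gradient and $\tau_3(\varphi)\ge2$, such that the PDS of $\nabla\varphi$ on $B_2(0)$ has neither equilibria nor periodic orbits.*

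Let $H$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R$, regarded as a real space. Let $\gamma(s)$, $s\in\mathbb R$, be the function $\omega\mapsto e^{is\omega}-1$. Then $\gamma(0)=0$ and
$$\|\gamma(s)-\gamma(t)\|^2=2-2e^{-(s-t)^2/2},\quad\|\gamma'\|=1,\quad\|\gamma''\|=\sqrt3,\quad\langle\gamma,\gamma'\rangle=se^{-s^2/2}.$$

All derivatives of $\gamma$ are bounded, and points with distant parameters are uniformly separated. So there is $\rho\in(0,1/100)$ such that each $x$ at distance $r<2\rho$ from the curve is uniquely written as
$$x=\gamma(s)+z,\qquad z\perp\gamma'(s),\quad\|z\|=r.$$
The functions $s$ and $z$ are smooth with bounded derivatives, and
$$\nabla s=\frac{\gamma'}{1-\langle z,\gamma''\rangle},\qquad\nabla(r^2/2)=z,\qquad(r^2/2)''=I-\gamma'\otimes\nabla s.$$

Let $W$ be smooth and nondecreasing on $(0,\infty)$, equal to $-\log\log(1/r)$ plus a constant for $r\le\rho/2$, and zero for $r\ge\rho$. The Hessian of $W(r)$ has the eigenvalue $W''$ along $z$, an eigenvalue of modulus at most $2W'$ along $\gamma'$, and the eigenvalue $W'/r$ on the remaining directions. For $0<r\le\rho/2$ this gives
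$$\tau_3(W(r))\ge W''+\frac{W'}r-2W'=\frac{1-2r\log(1/r)}{r^2\log^2(1/r)}>0.$$
Hence $g_1=\kappa W(r)$ satisfies $\tau_3(g_1)\ge-1$ off the curve, for small $\kappa>0$. Since $\tau_3(r^2)\ge3$, the function
$$g_2=8\arctan s+Ar^2-B$$
satisfies $\tau_3(g_2)\ge0$ for large $A$. Choose $B$ so large that $g_1<g_2+1$ implies $r<\rho/2$ and $\kappa W'(r)>3$.

Put $\varphi=\frac12\|x\|^2+\mathcal M(g_1,g_2)$ in the tube $r<2\rho$, and $\varphi=\frac12\|x\|^2$ elsewhere. In a uniform neighborhood of the curve, $\mathcal M(g_1,g_2)=g_2$. So $\varphi$ is smooth, its Hessian is bounded, and $\tau_3(\varphi)\ge2$.

Outside the tube $\nabla\varphi(x)=x\ne0$. Suppose that $\nabla\varphi$ vanishes at a point of the tube. Its component along $\gamma'$ gives
$$se^{-s^2/2}+\frac{8(1-\theta)}{(1+s^2)(1-\langle z,\gamma''\rangle)}=0.\tag{6.1}$$

If $\theta=1$, then $s=0$ and $r>0$. In this case $\nabla\varphi$ is a positive multiple of $z$, which is impossible.

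If $0<\theta<1$, the component along $z$ gives $\theta\kappa W'(r)\le\|\gamma\|<\sqrt2$, so $\theta<1/2$. Therefore, whenever $\theta<1$, the second term in (6.1) exceeds $3/(1+s^2)$. Since $|s|e^{-s^2/2}<2/(1+s^2)$, this is impossible too.

Thus $\varphi$ has no critical point. On the boundary of $B_2(0)$ we have $\nabla\varphi(x)=x$, so no boundary point solves the variational inequality. Finally, (2.2) shows that $\varphi$ decreases strictly along nonconstant trajectories, which excludes periodic orbits.
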